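# Multi-slots Online Matching with Maximum Entropy: Random Swaps Relax in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

With one slot per request, entropy-regularized online matching is solved by a softmax. With several slots, the corresponding maximum-entropy law on pages is normalized by a permanent, and the natural way to sample it is to keep swapping advertisements at random. We prove that this process has relaxation time $O(NA)$ for $N$ slots and $A$ advertisements. The bound is optimal, and it is independent of the scores, the position bias and the regularization weight.

It follows from a Poincaré inequality with an absolute constant for permutations weighted by any matrix that is totally positive of order two. The same inequality shows that the switch chain on the perfect matchings of a monotone graph has relaxation time $O(n^2)$. This settles the spectral form of a conjecture of Diaconis, Graham and Holmes, and it improves the $O(n^7\log n)$ mixing bound of Dyer, Jerrum and Müller to $O(n^3\log n)$. As an application, we obtain an online matching algorithm with hard budgets and $O(\sqrt T)$ regret against the page-entropy benchmark.

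## 1. Introduction

Advertising and recommendation platforms match arriving users to items with limited budgets. They often add an entropy term to the revenue so that the outcome is diverse. When each user sees a single item, the best response to given resource prices is a softmax over the items. This closed form underlies the methods of Zhong et al. (2015) and Agrawal et al. (2018).

Lu et al. (2022) extended this approach to pages with $N$ slots of capacities $c_1\ge\dots\ge c_N$. They regularize the entropy of the vector of expected impressions and compute the optimal vector by pooling. They then realize it by one pass of random swaps, in time $O(NA)$.

The entropy of the impressions says little about the variety of the pages. With $N$ equal slots and $2N$ equally good advertisements, a coin flip between two disjoint pages already maximizes it. That lottery has one bit of entropy, although order $N\log N$ bits are available.

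Regularizing the entropy of the page itself gives the multi-slots counterpart of the softmax,

$$p(\pi)\propto\exp\Big(\sum_{j=1}^N c_j\,\theta_{\pi(j)}\Big),\tag{1}$$

where $\pi(j)$ is the advertisement in slot $j$ and $\theta_i$ is the score of advertisement $i$. Random swaps with the Metropolis rule converge to (1), and the question is how fast. The scores grow without bound as the regularization vanishes, and one page can contain large groups of near-ties next to almost frozen positions. High-temperature arguments do not cover such inputs.

A hard-constraint version of this question is well known. Diaconis et al. (2001) proposed random swaps for sampling permutations in which each item is confined to an interval of positions. When the intervals move monotonically with the item, order $n^2\log n$ steps are conjectured to suffice (see also Chung et al., 2021). We treat both questions together.

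### 1.1. Our Contribution

Our main result, Theorem 5.1, concerns permutations weighted by a matrix whose $2\times2$ minors are nonnegative. If every pair of positions attempts a Metropolis swap at rate one, then the spectral gap is at least an absolute constant. This has three consequences.

- **Pages.** Random swapping for (1) has relaxation time $O(NA)$ on every input, and this order is attained (Corollary 5.3 and Remark 5.4).
- **Monotone graphs and Mallows models.** The switch chain has relaxation time $O(n^2)$, the optimal order, and mixing time $O(n^3\log n)$. The same bounds hold at every temperature for the Mallows models with Spearman's footrule or rho, with mixing measured from the mode (Corollary 5.2).
- **Online matching.** Dual descent combined with random swapping has $O(\sqrt{KT})$ regret for $K$ resources and $T$ requests in random order, and it never exceeds a budget (Theorem 5.6).

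The conjectured mixing time $O(n^2\log n)$ remains open. We determine the worst-case relaxation time up to a constant, and our mixing bound is a factor $n$ above the conjecture.

## 2. Related Work

Table 1 compares results on random swaps for permutations of $n$ items.

**Table 1.** Bounds for the swap chain, counted in attempted swaps.

| Papers | Weights | Relaxation time | Mixing time |
|---|---|---|---|
| Diaconis & Shahshahani (1981) | constant | $\Theta(n)$ | $\Theta(n\log n)$ |
| Hanlon (1996) | 0/1, one-sided intervals | exact spectrum | – |
| Matthews (2008); Blumberg (2012) | 0/1, arbitrary intervals | can be exponential | can be exponential |
| Dyer et al. (2017) | 0/1, monotone intervals | $O(n^6)$ | $O(n^7\log n)$ |
| This paper | all of Definition 3.1 | $O(n^2)$ | $O(n^3\log n)$¹ |

¹ From any start for 0/1 weights, and from the sorted permutation in general.

The closest work is Dyer et al. (2017), whose canonical-path bound is the best we know for general monotone graphs. For arbitrary nonnegative weights, Jerrum et al. (2004) sample in polynomial time with a different chain, which passes through near-perfect matchings and learns auxiliary weights. For the Spearman models, Zhong (2021) analyzes hit-and-run samplers at high temperature. Bou-Rabee & Wang (2026) propose another sampler and review the area.

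Our proof starts from the discrete form of the Bakry–Émery method (Bakry & Émery, 1985; Boudou et al., 2006), with terms grouped by triples as in Caputo (2008). Related criteria give a constant gap for the monomer–dimer model at activities bounded away from one and below it (Chen et al., 2025). Our class contains that model on a path at activity exactly one, where such criteria degenerate.

The squares in our first lemma were suggested by the Hodge Laplacian on the edges of a clique complex (see Forman, 2003). The new steps are the comparison with a flow of *absolute* gradients and the extraction of a constant gap from the resulting borderline inequality.

The online part uses standard dual descent arguments (Agrawal & Devanur, 2015; Balseiro et al., 2020; Lu et al., 2022).

## 3. Problem Formulation

There are $A$ advertisements and $N\le A$ slots with capacities $c_1\ge\dots\ge c_N>0$. A *page* is an injective map $\pi:[N]\to[A]$. Its impression vector $\mathbf y(\pi)\in\mathbb R^A$ has entry $c_j$ at $\pi(j)$ and zeros elsewhere. On request $t$, the page earns $\mathbf r_t^\top\mathbf y(\pi)$ and consumes $\mathbf M_t^\top\mathbf y(\pi)\in\mathbb R_+^K$.

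For a law $p$ on pages with Shannon entropy $H(p)$, and a weight $\alpha>0$, put

$$f_t(p)=\mathbf r_t^\top\mathbb E_p\mathbf y+\alpha H(p).$$

The benchmark is

$$R^*=\max_{p_1,\dots,p_T}\Big\{\sum_{t}f_t(p_t)\;:\;\sum_t\mathbf M_t^\top\mathbb E_{p_t}\mathbf y\le T\mathbf B\Big\}.\tag{2}$$

An online algorithm sees request $t$, chooses a law $p_t$ and displays a page drawn from it. Its realized total consumption must never exceed $T\mathbf B$. Its regret is $R^*-\mathbb E\sum_tf_t(p_t)$.

### 3.1. The Dual Problem

For prices $\boldsymbol\lambda\ge0$, let $p_t^{\boldsymbol\lambda}$ be the law (1) with $\boldsymbol\theta=(\mathbf r_t-\mathbf M_t\boldsymbol\lambda)/\alpha$. Let $\psi_t(\boldsymbol\lambda)$ be $\alpha$ times the logarithm of its normalizing constant. Expanding the relative entropy gives, for every law $p$,

$$f_t(p)-\boldsymbol\lambda^\top\mathbf M_t^\top\mathbb E_p\mathbf y=\psi_t(\boldsymbol\lambda)-\alpha\,\mathrm{KL}(p\,\|\,p_t^{\boldsymbol\lambda}).\tag{3}$$

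Recovering the primal solution therefore means sampling (1) with small relative entropy.

### 3.2. Properties of the Optimal Primal Solution

We use only one structural property of (1).

**Definition 3.1.** A positive $n\times n$ matrix $W$ is *TP2* (totally positive of order two) if $W_{ij}W_{i'j'}\ge W_{ij'}W_{i'j}$ whenever $i<i'$ and $j<j'$. A matrix is *admissible* if it is a limit of positive TP2 matrices and has positive permanent. An admissible matrix defines a law on the permutations of $[n]$ by

$$\mu(\sigma)\propto\prod_iW_{i,\sigma(i)}.$$

**Proposition 3.2.** *The following matrices are admissible.*

1. *$W_{ij}=\exp(\theta_ic_j)$, with $\theta$ and $c$ non-increasing.*
2. *$W_{ij}=\exp(-\phi(x_i-y_j))$, with $x,y$ non-decreasing and $\phi$ convex.*
3. *$W_{ij}=\mathbb I(l_i\le j\le u_i)$, with $l,u$ non-decreasing and positive permanent.*

*For every admissible matrix, the identity permutation maximizes $\mu$.*

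Case 1 gives (1), after we sort the advertisements and add $A-N$ hidden slots of capacity zero. Case 2 contains the two Spearman models. Case 3 describes the *monotone graphs*, and there $\mu$ is uniform on the perfect matchings. The proof is in Appendix B.

## 4. Multi-Slots Online Algorithm

Algorithm 1 updates the prices from realized consumption. Algorithm 2 draws each page.

> **Algorithm 1. Dual descent with random swapping**
>
> **Input:** step size $\eta$ and number of swap steps $S$. Set $\boldsymbol\lambda_1=\mathbf 0$.
>
> For $t=1,\dots,T$:
> 1. If some remaining budget is below the largest possible page consumption $\overline m$, display the null page from now on (see Assumption 5.5).
> 2. Otherwise, draw $\pi_t$ by Algorithm 2 with $\boldsymbol\theta=(\mathbf r_t-\mathbf M_t\boldsymbol\lambda_t)/\alpha$ and display it.
> 3. Set $\mathbf z_t=\mathbf M_t^\top\mathbf y(\pi_t)$ and $\boldsymbol\lambda_{t+1}=(\boldsymbol\lambda_t-\eta(\mathbf B-\mathbf z_t))_+$.

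> **Algorithm 2. Random swapping**
>
> Place the advertisements in positions $1,\dots,A$ by decreasing $\theta$. Set $c_j=0$ for $j>N$.
>
> Repeat $S$ times, skipping each repetition with probability $1/2$:
> 1. Draw $j\in[N]$ and $k\in[A]$ uniformly.
> 2. If $j<k$, exchange $\pi(j)$ and $\pi(k)$ with probability $\min\{1,e^{-(\theta_{\pi(j)}-\theta_{\pi(k)})(c_j-c_k)}\}$.
>
> **Output:** the first $N$ positions.

### 4.1. Time Complexity

Sorting costs $O(A\log A)$, and each swap step costs $O(1)$. By Corollary 5.3,

$$S=O\big(NA\,(N\log A+\log(1/\varepsilon))\big)\tag{4}$$

steps give relative entropy at most $\varepsilon$. This count does not depend on $\alpha$, $\mathbf c$ or the prices.

## 5. Convergence and Regret Analysis

### 5.1. The Optimal Relaxation Time

Write $\sigma\sim\sigma'$ if two permutations differ by one transposition.

**Theorem 5.1.** *There is an absolute constant $C_0$ such that, for every $n$, every admissible $n\times n$ matrix and every real function $f$ on permutations,*

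$$\operatorname{Var}_\mu(f)\le C_0\sum_{\{\sigma,\sigma'\}:\ \sigma\sim\sigma'}\min\{\mu(\sigma),\mu(\sigma')\}\,\big(f(\sigma)-f(\sigma')\big)^2.\tag{5}$$

**Proof sketch.** Let $L$ be the generator in which each pair attempts a Metropolis swap at rate one. It suffices to bound the sum in (5) by a constant times $\|Lf\|^2$.

In each state, we send a flow along every correctly ordered pair. Its size is the swap rate times the absolute change in $f$. A calculation on three items shows that $\|Lf\|^2$ dominates the squared divergence of this flow, together with several other nonnegative terms.

This alone gives no uniform gap, because a flow along a long chain can be almost free of divergence. We therefore classify the ways in which a third item can interact with a pair:

- If all six arrangements of the triple are available, or if four are, we compare the divergences at two of its items.
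- If only three are available, swapping one pair cuts off the flow through the other. The divergence cannot then be small both before and after the swap, and summation by parts makes this quantitative.

General weights interpolate between these cases. Appendix A gives the full proof.

The *swap chain* stays put with probability $1/2$ and otherwise attempts a Metropolis swap on a uniformly random pair. For 0/1 weights this is the lazy switch chain. The relaxation time is the inverse of the spectral gap.

**Corollary 5.2.** *For every admissible matrix, the swap chain on the support of $\mu$ has relaxation time at most $C_0n^2$. Started at the identity, it is within total variation distance $\varepsilon$ of $\mu$ after $O(n^2(n\log n+\log(1/\varepsilon)))$ steps. For monotone graphs this holds from every initial matching.*

**Corollary 5.3.** *The chain on pages in Algorithm 2 has relaxation time at most $2C_0NA$. Its output law $\hat p$ and the law $p$ in (1) satisfy*

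$$\mathrm{KL}(\hat p\,\|\,p)\le A^N\exp\big(-S/(C_0NA)\big).$$

**Remark 5.4.** Both relaxation bounds have the optimal order.

For Corollary 5.2, take a block-diagonal 0/1 matrix with one $2\times2$ block of ones and $n-2$ single ones. Only one pair can move, so the relaxation time is $n(n-1)/2$.

For Corollary 5.3, take $\mathbf c$ strictly decreasing and $\theta_1=\theta_2>\theta_3>\cdots$, and scale $\boldsymbol\theta$ to infinity. The indicator of $\pi(1)=1$ has variance tending to $1/4$. Its Dirichlet form for one step tends to $1/(4NA)$.

### 5.2. Regret Bound

**Assumption 5.5.** The requests form an arbitrary fixed collection and arrive in uniformly random order. Revenues lie in $[0,\overline r]$. Every page consumes at most $\overline m$ of each resource, and $0<\underline b\le B_k\le\overline m$ for all $k$. Each request has a *null page* that consumes nothing.

Put $F=\overline r\sum_jc_j+\alpha N\log A$, so that $0\le f_t\le F$.

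**Theorem 5.6.** *Under Assumption 5.5, run Algorithm 1 with $\eta=F/(\underline b\,\overline m\sqrt{KT})$ and $S\ge C_0NA(N\log A+\log T)$. It never exceeds a budget, and its regret is at most*

$$6F\,\frac{\overline m}{\underline b}\sqrt{KT}+\alpha.$$

**Proof sketch.** By (3) and Corollary 5.3, inexact sampling costs at most $\alpha$ in total. Weak duality compares each round with the optimum on the requests not yet served, which is close to $R^*/T$ per request. The gradient descent inequality pays for stopping early. Details are in Appendix C.

## 6. Conclusion

Total positivity of order two is enough for random swaps to relax in the optimal worst-case time. Maximum-entropy pages can therefore be drawn by a very simple procedure at every level of regularization. The main open problem is an entropy version of (5), which would give the conjectured mixing time $O(n^2\log n)$ for monotone graphs. We have not tried to optimize $C_0$.

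## References

Agrawal, S. and Devanur, N. R. Fast algorithms for online stochastic convex programming. *SODA*, 2015.

Agrawal, S., Zadimoghaddam, M., and Mirrokni, V. Proportional allocation: Simple, distributed, and diverse matching with high entropy. *ICML*, 2018.

Bakry, D. and Émery, M. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

Balseiro, S., Lu, H., and Mirrokni, V. Dual mirror descent for online allocation problems. *ICML*, 2020.

Blumberg, O. *Permutations with Interval Restrictions*. PhD thesis, Stanford University, 2012.

Bou-Rabee, N. and Wang, Z. From continuous to discrete: a No-U-Turn sampler for permutations. arXiv:2601.07045, 2026.

Boudou, A.-S., Caputo, P., Dai Pra, P., and Posta, G. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis*, 232, 2006.

Caputo, P. On the spectral gap of the Kac walk and other binary collision models. *ALEA*, 4, 2008.

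Chen, X., Chen, Z., Chen, Z., Yin, Y., and Zhang, X. Rapid mixing on random regular graphs beyond uniqueness. *FOCS*, 2025.

Chung, F., Diaconis, P., and Graham, R. Permanental generating functions and sequential importance sampling. *Advances in Applied Mathematics*, 126, 2021.

Diaconis, P., Graham, R., and Holmes, S. P. Statistical problems involving permutations with restricted positions. *State of the Art in Probability and Statistics*, IMS, 2001.

Diaconis, P. and Shahshahani, M. Generating a random permutation with random transpositions. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 57, 1981.

Dyer, M., Jerrum, M., and Müller, H. On the switch Markov chain for perfect matchings. *Journal of the ACM*, 64(2), 2017.

Forman, R. Bochner's method for cell complexes and combinatorial Ricci curvature. *Discrete & Computational Geometry*, 29, 2003.

Hanlon, P. A random walk on the rook placements on a Ferrers board. *Electronic Journal of Combinatorics*, 3(2), 1996.

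Jerrum, M., Sinclair, A., and Vigoda, E. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51(4), 2004.

Lu, X., Wu, Q., and Zhong, W. Multi-slots online matching with high entropy. *ICML*, 2022.

Matthews, J. *Markov Chains for Sampling Matchings*. PhD thesis, University of Edinburgh, 2008.

Zhong, C. Mallows permutation models with $L^1$ and $L^2$ distances I: hit and run algorithms and mixing times. arXiv preprint, 2021.

Zhong, W., Jin, R., Yang, C., Yan, X., Zhang, Q., and Li, Q. Stock constrained recommendation in Tmall. *KDD*, 2015.

## A. Proof of Theorem 5.1

Both sides of (5) are continuous in $W$, so we may assume that $W$ is positive and TP2. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$.

### A.1. Notation

**Cells and rates.** Regard $\sigma$ as the set of cells $(i,\sigma(i))$. Let $u=(i,j)$ and $v=(i',j')$ lie in different rows and columns. Write $u\prec v$ if $i<i'$ and $j<j'$. The pair is *sorted* if $u\prec v$ or $v\prec u$. Otherwise it is *inverted*, and we write $u\parallel v$.

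Swapping $e=\{u,v\}\subset\sigma$ replaces it by $e^*=\{(i,j'),(i',j)\}$ and gives the state $\sigma^e$. Exactly one of $e$ and $e^*$ is sorted. The rate of the swap is

$$q_e=q_{uv}=\min\Big\{1,\frac{W_{ij'}W_{i'j}}{W_{ij}W_{i'j'}}\Big\}.$$

Inverted pairs have rate $1$. For $u\prec v$, the ratio is a product of factors in $(0,1]$, one for each unit square of the rectangle $[u,v]$. Hence $\mu(\sigma^e)=q_e\mu(\sigma)$ for sorted $e$, and shrinking the rectangle can only increase the rate.

If $u\prec v\prec w$, the row and column of $v$ cut $[u,w]$ into four rectangles. Let $\beta,\gamma\in(0,1]$ be the factors of the two off-diagonal ones. Then

$$q_{uw}=q_{uv}q_{vw}\beta\gamma,\qquad\{q_{u\tau}:\tau\in\{v,w\}^*\}=\{q_{uv}\beta,\ q_{uv}\gamma\}.\tag{6}$$

For such a triple, put $h=\beta(1-\gamma)+\gamma(1-\beta)$. Note that $1-\beta\gamma=h+(1-\beta)(1-\gamma)\ge h$.

Reversing the order of both rows and columns preserves TP2 and exchanges $\prec$ with $\succ$. Every estimate therefore has a *mirror image*.

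**The two quadratic forms.** Below, $\mathbb E$ averages over $\sigma\sim\mu$, and sums inside it run over cells of $\sigma$. Put

$$\nabla_e\varphi(\sigma)=\varphi(\sigma^e)-\varphi(\sigma),\qquad Lf=\sum_eq_e\nabla_ef.$$

Fix $f$. For sorted $e$, let $g_e=|\nabla_ef|$. Define

$$\mathcal E=\mathbb E\sum_{u\prec v}q_{uv}g_{uv}^2=-\mathbb E[fLf],\qquad\mathcal R=\mathbb E(Lf)^2.$$

The sum in (5) is $\mathcal E$. Since $L$ is reversible and irreducible, it suffices to prove

$$\mathcal E\lesssim\mathcal R\tag{7}$$

and to apply this to the eigenfunctions of $L$.

**Divergence and degree.** For $v\in\sigma$, put

$$D_v=\sum_{w\succ v}q_{vw}g_{vw}-\sum_{u\prec v}q_{uv}g_{uv},\qquad\Delta_v=1+\sum_{z\ne v}q_{vz},\qquad\Delta_{uv}=\Delta_u+\Delta_v.$$

A swap that does not move $v$ changes $\Delta_v$ by at most $2$, and hence by a factor of at most $3$.

Call a sorted pair *flat* if its rate is at least $1/2$. The symbol $\sum^\flat$ denotes a sum over flat pairs $u\prec v$. Each cell $v$ lies in at most $2\Delta_v$ flat pairs, and $\mathbb E\sum^\flat g_{uv}^2\le2\mathcal E$.

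We need two geometric facts.

**(G1)** *Let $u\prec v$ be flat in $\sigma$, and let $x$ be any cell of $[u,v]$. If $z\in\sigma\setminus\{u,v\}$ shares no row or column with $x$, then $q_{xz}\le2(q_{uz}+q_{vz})$.*

Indeed, if $z\prec u$ then $q_{xz}\le q_{uz}$, and if $z\succ v$ then $q_{xz}\le q_{vz}$. In every other case, $q_{uz}+q_{vz}\ge1/2$.

**(G2)** *If $v\prec w$ in $\sigma$, then $\Delta_v\ge q_{vw}\sum_{z\prec w}q_{zw}$.*

The term $z=v$ is at most $1$. For any other $z\prec w$, we have $q_{vz}\ge q_{zw}$ if $z\prec v$, and $q_{vz}\ge q_{vw}$ otherwise.

### A.2. Two Identities

Let $\omega$ be an antisymmetric function on swaps, meaning that $\omega_e(\sigma)=-\omega_{e^*}(\sigma^e)$. Put $\delta\omega=\sum_eq_e\omega_e$. Pairing each swap with its reverse gives

$$\mathbb E[\varphi\,\delta\omega]=-\mathbb E\sum_{e\text{ sorted}}q_e\,\omega_e\nabla_e\varphi.\tag{8}$$

With $(e,e')$ running over ordered pairs, we also have

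$$\begin{aligned}\mathbb E(\delta\omega)^2={}&\mathbb E\sum_{e\text{ sorted}}q_e(1+q_e)\,\omega_e^2+\mathbb E\sum_{\substack{e,e'\text{ sorted}\\e\cap e'=\emptyset}}q_eq_{e'}\,(\nabla_{e'}\omega_e)(\nabla_e\omega_{e'})\\&+\mathbb E\sum_{|e\cap e'|=1}q_eq_{e'}\,\omega_e\omega_{e'}.\end{aligned}\tag{9}$$

To see this, expand the square. The terms with $e=e'$ give the first sum. Two disjoint swaps generate four states. Let $\sigma$ be the one in which both pairs are sorted. At each of the four states, the mass times the two rates equals $\mu(\sigma)q_eq_{e'}$, and the four signed products add up to $(\nabla_{e'}\omega_e)(\nabla_e\omega_{e'})$.

Both identities remain true if we restrict to the states containing a given cell and to the swaps that do not move it.

### A.3. What $\mathcal R$ Controls

**Lemma A.1.** *Each of the following quantities, and its mirror image, is $\lesssim\mathcal R$.*

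- **(a)** $\mathbb E\sum_vD_v^2$.
- **(b)** $\mathbb E\sum_{u\prec v}q_{uv}(1-q_{uv})g_{uv}^2$.
- **(c)** $\mathbb E\sum q_eq_{e'}(\nabla_{e'}g_e)^2$, *over disjoint sorted pairs $e,e'$.*
- **(d)** $\mathbb E\sum_{u\prec v\prec w}q_{uv}q_{vw}\,h\,g_{uv}g_{vw}$.
- **(e)** $\mathbb E\sum_{u\prec v\prec w}q_{uw}\,\epsilon_{uvw}^2$, *where* $\epsilon_{uvw}=|g_{uv}+g_{vw}-g_{uw}|$.
- **(f)** $\mathbb E\sum q_{uv}q_{uw}(g_{uv}-g_{uw})^2$, *over $u\prec v$, $u\prec w$ with $v\parallel w$.*
- **(g)** $\mathbb E\sum q_{uv}g_{uv}^2$, *over $u\prec v$ and $w$ with $w\parallel u$ and $w\parallel v$.*
- **(h)** $\mathbb E\sum_{u\prec v\prec w}\sum_{\tau\in\{v,w\}^*}q_{vw}q_{u\tau}\big(g_{u\tau}(\sigma^{vw})-g_{uv}(\sigma)\big)^2$.

**Proof.** Apply (9) to $\omega=\nabla f$ and subtract (a). The diagonal terms of (a) are $2q_e^2g_e^2$, so the diagonal terms of the difference equal (b). The disjoint terms are $q_eq_{e'}(\nabla_e\nabla_{e'}f)^2$, and they dominate (c).

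The remaining terms involve two pairs that share one cell. Group them by the three rows involved and by the cells of the state outside those rows. Each group consists of the six arrangements of a triple. Let $\sigma$ be the arrangement with $u\prec v\prec w$, and put $a=q_{uv}$ and $d=q_{vw}$. We name the masses and values as follows.

| Arrangement | 123 | 213 | 132 | 231 | 312 | 321 |
|---|---|---|---|---|---|---|
| Mass divided by $\mu(\sigma)$ | $1$ | $a$ | $d$ | $ad\beta$ | $ad\gamma$ | $ad\beta\gamma$ |
| Value of $f-f(\sigma)$ | $0$ | $X$ | $Y$ | $P$ | $Q$ | $Z$ |

Every even arrangement is joined to every odd one by a swap. Summing over the six arrangements, the group contributes $2\mu(\sigma)ad\,U$ to $\mathcal R$, where

$$\begin{aligned}U={}&XY+\beta\big[(P-X-Y)^2-XY\big]+\gamma\big[(Q-X-Y)^2-XY\big]\\&+\beta\gamma\big[aXZ+dYZ+d(P-X)(Q-X)+a(P-Y)(Q-Y)\big]\\&+\beta\gamma\big[(Z-P)(X+Y-2P)+(Z-Q)(X+Y-2Q)\\&\qquad\quad+(P-Z)(Q-Z)-Z(P+Q-2Z)\big].\end{aligned}$$

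It contributes $2\mu(\sigma)ad\,U'$ to (a), where

$$U'=-|XY|+\beta\gamma\big[a|XZ|+d|YZ|+d|P-X||Q-X|+a|P-Y||Q-Y|\big].$$

The difference $U-U'$ is non-increasing in $a$ and $d$, so setting $a=d=1$ gives a lower bound. The result is affine in each of $\beta$ and $\gamma$. Its values at the four corners are:

| $(\beta,\gamma)$ | $U-U'$ |
|---|---|
| $(0,0)$ | $XY+\lvert XY\rvert\ge0$ |
| $(1,0)$ | $(P-X-Y)^2+\lvert XY\rvert$ |
| $(0,1)$ | $(Q-X-Y)^2+\lvert XY\rvert$ |
| $(1,1)$ | $V/2$ |

Here

$$\begin{aligned}V={}&(|X|+|Y|-|Z|)^2+(|P-X|-|Q-X|)^2+(|P-Y|-|Q-Y|)^2\\&+(P-Z)^2+(Q-Z)^2+3(P+Q-X-Y-Z)^2.\end{aligned}$$

To check the last corner, let $\Lambda$ be the Laplacian of $K_{3,3}$. At that corner, $2U$ is the quadratic form of $\Lambda^2-2\Lambda$. The eigenvalues of $\Lambda$ are $0$, $3$ and $6$, and the last belongs only to the sign vector. So $2U$ is the sum of the nine squared edge differences plus $3(P+Q-X-Y-Z)^2$. Subtracting $2U'$ gives $V$.

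Interpolating between the corners,

$$U-U'\ge h|XY|+\beta(1-\gamma)(P-X-Y)^2+\gamma(1-\beta)(Q-X-Y)^2+\tfrac12\beta\gamma V.\tag{10}$$

In particular $U-U'\ge0$. This proves (a), (b) and (c), and it shows that $\mathbb E\sum_{u\prec v\prec w}2ad(U-U')\le\mathcal R$.

The first term of (10) gives (d). The first square in $V$ gives (e). The next two squares give (f) and its mirror image, whose weights $\mu(\sigma)a^2d\beta\gamma$ and $\mu(\sigma)ad^2\beta\gamma$ are at most $\mu(\sigma)ad\beta\gamma$. The squares $(P-Z)^2$ and $(Q-Z)^2$ give (g).

Finally, $P-X-Y=(P+Q-X-Y-Z)-(Q-Z)$, so $(P-X-Y)^2\le2V$. By (10),

$$\beta(|P-Y|-|X|)^2\le\beta(P-X-Y)^2\lesssim U-U'.$$

The same holds with $(\gamma,Q)$ in place of $(\beta,P)$. By (6), this gives (h). ∎

### A.4. Bounding $\mathcal E$

For a nonnegative symmetric function $\phi$ of $(\beta,\gamma)$, define

$$\mathcal M[\phi]=\mathbb E\sum\nolimits^\flat\frac{g_{uv}^2}{\Delta_{uv}}\Big(\sum_{w\succ v}q_{vw}\,\phi+\sum_{w\prec u}q_{wu}\,\phi\Big),\qquad\mathcal M_0=\mathbb E\sum\nolimits^\flat\frac{g_{uv}^2}{\Delta_{uv}}.$$

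Here $\phi$ is evaluated on the sorted triple formed by $u,v,w$. Let $\mathcal M^+[\phi]$ be the part of $\mathcal M[\phi]$ with $w\succ v$. The other part is its mirror image.

**Part 1. Reduction to sorted triples.**

**Lemma A.2.** $\mathcal E\lesssim\mathcal R+\mathcal M_0+\mathcal M[1]$.

**Proof.** By (b), the pairs that are not flat contribute $\lesssim\mathcal R$ to $\mathcal E$. For a flat pair,

$$g_{uv}^2\le\frac{g_{uv}^2}{\Delta_{uv}}\Big(4+\sum_{z\ne u,v}(q_{uz}+q_{vz})\Big).$$

The constant term contributes $4\mathcal M_0$. Up to mirror images, there are four positions for $z$.

1. *$z\succ v$.* Since $q_{uz}\le q_{vz}$, these terms contribute at most $2\mathcal M[1]$.

2. *$z\parallel u$ and $z\parallel v$.* These terms contribute $\lesssim\mathcal R$ by (g).

3. *$u\prec z\prec v$.* Both $\{u,z\}$ and $\{z,v\}$ are flat, and $\Delta_{uz},\Delta_{zv}\lesssim\Delta_{uv}$ by (G1). Also $g_{uv}^2\le3(g_{uz}^2+g_{zv}^2+\epsilon_{uzv}^2)$. By (e), the contribution is $\lesssim\mathcal M[1]+\mathcal R$.

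4. *$z\succ u$ and $z\parallel v$.* In the state $\sigma_0=\sigma^{vz}$, the pair $\{v,z\}$ is replaced by $x\prec y$, and $\mu(\sigma)=q_{xy}\mu(\sigma_0)$. We have $u\prec x$ and $x\in[u,v]$. So $\{u,x\}$ is flat, and $\Delta_{ux}(\sigma_0)\lesssim\Delta_{uv}(\sigma)$ by (G1). Moreover,
$$g_{uv}(\sigma)^2\le2g_{ux}(\sigma_0)^2+2\big(g_{uv}(\sigma)-g_{ux}(\sigma_0)\big)^2.$$
Each $(\sigma_0,u,x,y)$ arises at most twice. By (h), the contribution is $\lesssim\mathcal M[1]+\mathcal R$. ∎

**Part 2. Triples with six available arrangements.**

**Lemma A.3.** $\mathcal E\lesssim\mathcal R+\mathcal M[(1-\beta\gamma)^2]$.

**Proof.** Write $M=\mathcal M[(1-\beta\gamma)^2]$. For $u\prec v$, dropping nonnegative terms gives

$$D_u-D_v\ge2q_{uv}g_{uv}+\sum_{w\succ v}(q_{uw}g_{uw}-q_{vw}g_{vw})+\sum_{w\prec u}(q_{wv}g_{wv}-q_{wu}g_{wu}).$$

For $w\succ v$, put $\xi=(1-q_{uv})+(1-\beta\gamma)$. Then $q_{vw}-q_{uw}\le q_{vw}\xi$ by (6), and $g_{uw}\ge g_{uv}+g_{vw}-\epsilon_{uvw}$. Hence

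$$\Big(2q_{uv}+\sum_{w\succ v}q_{uw}+\sum_{w\prec u}q_{wv}\Big)g_{uv}\le|D_u|+|D_v|+\sum_{w\succ v}\big(q_{uw}\epsilon_{uvw}+q_{vw}\xi g_{vw}\big)+(\text{mirror sum}).$$

Multiply by $g_{uv}/\Delta_{uv}$, sum over flat pairs and take expectations. The left side becomes $\gtrsim\mathcal M_0+\mathcal M[\beta\gamma]$. We apply Cauchy–Schwarz to each term on the right.

- The divergence terms are $\lesssim\sqrt{\mathcal{ER}}$ by (a), because each cell $u$ lies in at most $2\Delta_u$ flat pairs.
- The $\epsilon$ terms are $\lesssim\sqrt{\mathcal{ER}}$ by (e), because $\sum_wq_{uw}\le\Delta_{uv}$.
- By (b), the $\xi$ terms are at most
$$\Big(\mathbb E\sum\nolimits^\flat\sum_{w\succ v}\frac{q_{vw}\xi^2g_{uv}^2}{\Delta_{uv}}\Big)^{1/2}\Big(\mathbb E\sum\nolimits^\flat\sum_{w\succ v}\frac{q_{vw}g_{vw}^2}{\Delta_v}\Big)^{1/2}\lesssim\sqrt{(\mathcal R+M)\,\mathcal E}.$$

Since $1\le2\beta\gamma+(1-\beta\gamma)^2$, Lemma A.2 now gives

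$$\mathcal E\lesssim\mathcal R+M+\sqrt{(\mathcal R+M)\,\mathcal E}.$$

This implies the claim. ∎

**Part 3. Triples with four available arrangements.**

**Lemma A.4.** $\mathcal M[h^2]\lesssim\mathcal R$.

**Proof.** For $v\prec w$, put $\rho=q_{vw}$ and

$$J=J_{vw}=\sum_{u\prec v}q_{uv}\,h\,g_{uv},$$

where $h$ is evaluated on $u\prec v\prec w$.

Expand $D_v-\rho D_w$. The pair $\{v,w\}$ contributes $\rho(1+\rho)g_{vw}\le2g_{vw}$. A cell inverted with both $v$ and $w$ contributes nothing. Every other cell $z$ contributes at most $b_z(g_{vw}+\epsilon_z)$, with $b_z$ and $\epsilon_z$ as in the following table.

| Position of $z$ | Contribution | $b_z$ | $\epsilon_z$ |
|---|---|---|---|
| $z\prec v$ | $\rho q_{zw}g_{zw}-q_{zv}g_{zv}$ | $q_{zw}$ | $\epsilon_{zvw}$ |
| $z\succ w$ | $q_{vz}g_{vz}-\rho q_{wz}g_{wz}$ | $q_{vz}$ | $\epsilon_{vwz}$ |
| $v\prec z\prec w$ | $q_{vz}g_{vz}+\rho q_{zw}g_{zw}$ | $q_{vz}$ | $\epsilon_{vzw}$ |
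| $z\succ v,\ z\parallel w$ | $q_{vz}g_{vz}$ | $q_{vz}$ | $\lvert g_{vz}-g_{vw}\rvert$ |
| $z\prec w,\ z\parallel v$ | $\rho q_{zw}g_{zw}$ | $q_{zw}$ | $\lvert g_{zw}-g_{vw}\rvert$ |

The second row uses $q_{vz}\le\rho q_{wz}$, and the third uses $\rho\le q_{vz}$. In the first row we may also subtract $q_{zv}hg_{zv}$ from the bound, because $q_{zv}-q_{zw}\ge(1-\beta\gamma)q_{zv}\ge hq_{zv}$.

In every row $b_z\le q_{vz}$. Therefore

$$J\le2\Delta_vg_{vw}+|D_v|+\rho|D_w|+\sum_zb_z\epsilon_z.$$

Let $\mathcal J=\mathbb E\sum_{v\prec w}\rho J^2/\Delta_v$. Multiply the last inequality by $\rho J/\Delta_v$, sum, and apply Cauchy–Schwarz:

$$\mathcal J\le2\,\mathbb E\sum_{v\prec w}\rho Jg_{vw}+\sqrt{\mathcal J}\,\Big(\mathbb E\sum_{v\prec w}\frac{\rho}{\Delta_v}\Big(|D_v|+\rho|D_w|+\sum_zb_z\epsilon_z\Big)^2\Big)^{1/2}.$$

The first expectation is (d). For the second we use three bounds, of which the middle one follows from (G2):

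$$\sum_{w\succ v}\frac{q_{vw}}{\Delta_v}\le1,\qquad\sum_{v\prec w}\frac{q_{vw}^3}{\Delta_v}\le1\ \text{ for fixed }w,\qquad\Big(\sum_zb_z\epsilon_z\Big)^2\le\Delta_v\sum_zb_z\epsilon_z^2.$$

By (e) and (f), $\mathbb E\sum_{v\prec w}\sum_z\rho b_z\epsilon_z^2\lesssim\mathcal R$. Together with (a), this gives $\mathcal J\lesssim\mathcal R+\sqrt{\mathcal{JR}}$, so $\mathcal J\lesssim\mathcal R$.

The terms of $J$ are nonnegative, so $J^2\ge\sum_{u\prec v}q_{uv}^2h^2g_{uv}^2$. Hence $\mathcal M^+[h^2]\le4\mathcal J$, and the mirror image completes the proof. ∎

**Part 4. Triples with three available arrangements.**

Let $\chi=\mathbb I(\beta+\gamma<1/2)$.

**Lemma A.5.** $\mathcal M[\chi]\lesssim\mathcal R+\sqrt{\mathcal{ER}}$.

**Proof.** For each cell $u$, define an antisymmetric function $\omega^u$ on the states containing $u$ and the swaps not moving $u$. For $v\prec w$, set

$$\omega^u_{vw}=\begin{cases}\chi\,g_{uv}/\Delta_{uv}&\text{if }u\prec v\text{ and }\{u,v\}\text{ is flat},\\0&\text{otherwise}.\end{cases}$$

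Here $\chi$ is evaluated on $u\prec v\prec w$. We will repeatedly use

$$\sum_{w\succ v}\frac{q_{vw}}{\Delta_{uv}}\le1,\qquad\sum_{v\succ u:\ \{u,v\}\text{ flat}}\frac1{\Delta_{uv}}\le2.\tag{11}$$

In particular,

$$\mathbb E\sum_u\sum_{v\prec w}q_{vw}\,\Delta_u\,(\omega^u_{vw})^2\lesssim\mathcal E.\tag{12}$$

Suppose $\omega^u_{vw}\ne0$. Swapping $\{v,w\}$ removes the terms of $v$ and $w$ from $D_u$. It adds the terms of the two cells $\tau\in\{v,w\}^*$, whose rates sum to $q_{uv}(\beta+\gamma)$ by (6). Since $q_{uv}(1-\beta-\gamma)\ge1/4$,

$$\nabla_{vw}D_u\le-\tfrac14g_{uv}+\sum_\tau q_{u\tau}\big|g_{u\tau}(\sigma^{vw})-g_{uv}\big|+\sum_zq_{uz}|\nabla_{vw}g_{uz}|.$$

The last sum runs over $z\ne v,w$ with $\{u,z\}$ sorted.

Multiply by $q_{vw}\omega^u_{vw}$, sum, and take expectations. By Cauchy–Schwarz, (12), (h) and (c), the two error sums contribute $\lesssim\sqrt{\mathcal{ER}}$. By (8) and (a),

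$$\mathcal M^+[\chi]\lesssim\Big|\mathbb E\sum_uD_u\,\delta\omega^u\Big|+\sqrt{\mathcal{ER}}\lesssim\Big(\mathcal R\cdot\mathbb E\sum_u(\delta\omega^u)^2\Big)^{1/2}+\sqrt{\mathcal{ER}}.$$

By mirror symmetry, it remains to show that

$$\mathbb E\sum_u(\delta\omega^u)^2\lesssim\mathcal E+\mathcal R.\tag{13}$$

We expand the left side by (9). The diagonal terms are $\lesssim\mathcal E$ by (12). The other terms fall into four kinds.

*Disjoint pairs.* Let $e=\{v\prec w\}$ and $e'=\{v'\prec w'\}$ be disjoint. Their term vanishes unless $u\prec v$ and $u\prec v'$ are both flat. Put $\kappa=1/\Delta_{uv}$ and $\kappa'=1/\Delta_{uv'}$.

Swapping $e'$ changes neither $\chi$ on $u,v,w$ nor the flatness of $\{u,v\}$, and it changes $\Delta_{uv}$ by at most $4$. Hence

$$|\nabla_{e'}\omega^u_e|\lesssim\kappa\big(|\nabla_{e'}g_{uv}|+\kappa g_{uv}\big).$$

Using $2xy\le x^2+y^2$ and the symmetry between $e$ and $e'$, the total is

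$$\lesssim\mathbb E\sum_{u,e,e'}q_eq_{e'}\,\kappa\kappa'\big[(\nabla_{e'}g_{uv})^2+\kappa^2g_{uv}^2\big].$$

Sum over $w$ using (11). The first part is then $\lesssim\mathcal R$ by (c). The second is $\lesssim\mathcal E$, because $\sum_{e'}q_{e'}\kappa'\le2\Delta_u$.

*One sorted and one inverted pair sharing a cell.* These products are nonpositive, because $\omega^u\ge0$ on sorted pairs and $\omega^u\le0$ on inverted ones.

*Two sorted pairs sharing a cell.* For fixed $\sigma$ and $u$, these terms sum to at most

$$2\sum_v\Big(\sum_{w\succ v}q_{vw}\omega^u_{vw}\Big)^2+2\sum_w\Big(\sum_{v\prec w}q_{vw}\omega^u_{vw}\Big)^2.$$

By (11), the first sum is at most $\sum_vg_{uv}^2$, taken over flat $u\prec v$. By Cauchy–Schwarz and (11), the second is at most twice that. The total is $\lesssim\mathcal E$.

*Two inverted pairs sharing a cell.* Both rates are $1$. The pairs span a triple in arrangement 231, 312 or 321, which we call the *top* arrangement. Let $\sigma$ now denote the state in which this triple is sorted as $v\prec w\prec z$. Write $(i,j)$ for the cell in the $i$-th row and $j$-th column of the triple. Thus $v=(1,1)$ and $\{v,w\}^*=\{(1,2),(2,1)\}$.

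Each of the two factors is, up to sign, the value of $\omega^u$ on a sorted pair whose swap leads to the top arrangement. The table lists the possible starting arrangements, each with the lower cell of that pair.

| Top arrangement | Starting arrangement and lower cell |
|---|---|
| 231 | 132 with $v$; 213 with $(2,1)$ |
| 312 | 132 with $v$; 213 with $(1,2)$ |
| 321 | 123 with $v$; 231 with $(1,2)$; 312 with $(2,1)$ |

The two lower cells are distinct. Call them $x$ and $\tau$, with $\tau\in\{v,w\}^*$. The product vanishes unless $u\prec x$ and $u\prec\tau$ are both flat. In that case $u\prec v$ is flat too, since $v$ is the coordinatewise minimum of $x$ and $\tau$.

We make three observations.

1. By the table of masses in Lemma A.1, the top arrangement has mass at most $\mu(\sigma)\,q_{vw}\,q_{\tau z}$.

2. The denominators of the factors for $x$ and $\tau$ are, respectively,
$$\gtrsim1+\sum_{w'\in\sigma:\ w'\succ v}q_{vw'}\qquad\text{and}\qquad\gtrsim1+\sum_{z'\in\sigma:\ z'\succ w}q_{\tau z'}.$$
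The cells outside the triple are common to all six arrangements, and the cells inside it contribute at most $2$ to each sum. For the first bound, note that $x$ shares a row or a column with $v$. So any $w'\succ v$ outside the triple satisfies $w'\parallel x$ or $w'\succ x$. In both cases $q_{xw'}\ge q_{vw'}$.

3. Each numerator differs from $g_{uv}(\sigma)$ by at most two increments. If the lower cell lies in $\{v,w\}^*$, the step from 123 to 213 gives an increment appearing in (h). If the starting arrangement is 132, 231 or 312, there is an increment appearing in (c). It comes from the step $123\to132$, $213\to231$ or $213\to312$, respectively, and that step moves neither $u$ nor the lower cell.

Thus the product of the numerators is $\lesssim g_{uv}(\sigma)^2$ plus the squares of these increments. We sum the three kinds of terms separately.

- For $g_{uv}(\sigma)^2$, observations 1 and 2 let us sum over $z$ and then over $w$, each at constant cost. The total is $\lesssim\mathcal E$.
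- For an increment from (h), summing over $z$ leaves a weight $\lesssim\mu(\sigma)q_{vw}$. The lower cell forms a flat pair with $u$, so the total is $\lesssim\mathcal R$.
- An increment from (c) has weight in (c) at least half the mass of the starting arrangement, which is at least half the mass of the top arrangement. A term of (c) determines $u$, the triple and all other cells, so it is used a bounded number of times. The total is $\lesssim\mathcal R$.

This proves (13) and the lemma. ∎

**Completing the proof.** If $\beta+\gamma\ge1/2$, then one of the two, say $\beta$, is at least $1/4$. Then $(1-\beta)(1-\gamma)\le3\beta(1-\gamma)$, so $1-\beta\gamma\le4h$. In all cases, therefore,

$$(1-\beta\gamma)^2\le16h^2+\chi.$$

Lemmas A.3, A.4 and A.5 give $\mathcal E\lesssim\mathcal R+\sqrt{\mathcal{ER}}$. This implies (7) and proves Theorem 5.1. ∎

## B. Proofs of Proposition 3.2 and Corollaries 5.2 and 5.3

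**Proposition 3.2.** In case 1, TP2 is the inequality $(\theta_i-\theta_{i'})(c_j-c_{j'})\ge0$.

In case 2, the numbers $x_i-y_j$ and $x_{i'}-y_{j'}$ lie between $x_i-y_{j'}$ and $x_{i'}-y_j$, and the two pairs have the same sum. Convexity of $\phi$ gives TP2.

Entrywise products preserve TP2, and case 3 is the limit as $s\to\infty$ of

$$\exp\big(-s(l_i-j)_+-s(j-u_i)_+\big).$$

Finally, sorting an inverted pair never decreases the weight of a permutation, so the identity is a mode. ∎

For the corollaries we use a standard fact. Let a reversible chain have nonnegative spectrum, stationary law $\nu$ and spectral gap $\Gamma$. After $S$ steps from a state $x$, its law $\hat\nu$ satisfies

$$\max\big\{\mathrm{KL}(\hat\nu\|\nu),\ 4\|\hat\nu-\nu\|_{\mathrm{TV}}^2\big\}\le\chi^2(\hat\nu\|\nu)\le e^{-2\Gamma S}/\nu(x).\tag{14}$$

**Corollary 5.2.** The swap chain is lazy and has transition operator $I+L/(n(n-1))$. By Theorem 5.1, its gap is at least $1/(C_0n^2)$. The identity has mass at least $1/n!$, and so does every perfect matching of a monotone graph. Apply (14). ∎

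**Corollary 5.3.** Use case 1 of Proposition 3.2 with $n=A$. Each page corresponds to $(A-N)!$ permutations of equal weight, so the page has law (1) under $\mu$.

The generator $L$ maps functions of the page to functions of the page, and swaps of two hidden slots do not affect them. On these functions, one step of Algorithm 2 acts as $I+L/(2NA)$. The chain is lazy, and by Theorem 5.1 its gap is at least $1/(2C_0NA)$.

The initial page is a mode, so its probability is at least $A^{-N}$. Apply (14). ∎

## C. Proof of Theorem 5.6

Step 1 of Algorithm 1 guarantees feasibility. Let $T_0$ be the number of requests served before the algorithm switches to null pages. The event $\{t\le T_0\}$ and the price $\boldsymbol\lambda_t$ are determined before request $t$ arrives.

**Part 1. The primal performance.** Let $\ell=T-t+1$. Let $V_t$ be $1/\ell$ times the optimum of (2) on the last $\ell$ requests with budget $\ell\mathbf B$. Given the past, request $t$ is uniform among these requests. Weak duality gives

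$$\mathbb E\big[\psi_t(\boldsymbol\lambda_t)+\boldsymbol\lambda_t^\top\mathbf B\mid\text{past}\big]\ge V_t.$$

By Corollary 5.3, the relative entropy in (3) is at most $1/T$ in each round $t\le T_0$. Since $f_t\ge0$,

$$\mathbb E\sum_{t\le T}f_t(p_t)\ge\mathbb E\sum_{t\le T_0}\big(V_t-\boldsymbol\lambda_t^\top(\mathbf B-\mathbf z_t)\big)-\alpha.\tag{15}$$

Fix an optimal solution of (2), independently of the arrival order. Let $\bar f$ and $\bar{\mathbf z}$ be its average value and average consumption on the last $\ell$ requests. Mix each of its laws with the null page, giving that page the weight

$$\zeta=\min\{1,\ \|(\bar{\mathbf z}-\mathbf B)_+\|_2/\underline b\}.$$

The mixture is feasible for the budget $\ell\mathbf B$. By concavity, $V_t\ge\bar f-\zeta F$. The variance bound for sampling without replacement gives

$$\mathbb E\Big(\frac{R^*}T-V_t\Big)_+\le\frac F{\sqrt\ell}+\frac{F\overline m\sqrt K}{\underline b\sqrt\ell}.$$

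The sum over $t$ is at most $4F(\overline m/\underline b)\sqrt{KT}$.

**Part 2. The loss from stopping.** Projection is non-expansive, and $\|\mathbf B-\mathbf z_t\|_2^2\le K\overline m^2$. Telescoping $\|\boldsymbol\lambda_t-\boldsymbol\lambda\|_2^2$ therefore gives, on every sample path and for every $\boldsymbol\lambda\ge0$,

$$\sum_{t\le T_0}(\boldsymbol\lambda_t-\boldsymbol\lambda)^\top(\mathbf B-\mathbf z_t)\le\frac{\|\boldsymbol\lambda\|_2^2}{2\eta}+\frac{\eta TK\overline m^2}2.$$

If $T_0=T$, take $\boldsymbol\lambda=\mathbf 0$. Otherwise, some resource $k$ has consumption above $TB_k-\overline m$, and we take $\boldsymbol\lambda=(F/B_k)\mathbf e_k$. In both cases,

$$\sum_{t\le T_0}\boldsymbol\lambda_t^\top(\mathbf B-\mathbf z_t)\le-F(T-T_0)+\frac{F\overline m}{\underline b}\big(1+\sqrt{KT}\big).$$

Substitute this and the estimate of Part 1 into (15). Since $R^*/T\le F$, the term $-F(T-T_0)$ pays for the rounds after $T_0$. The regret is thus at most $6F(\overline m/\underline b)\sqrt{KT}+\alpha$. ∎
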